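# String Stability at Every Exponential Rate and the Safety of Linear Vehicle Platoons under the MPF Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a platoon of arbitrary length can be kept free of backward motion and of gaps below the standstill distance. The followers use identical finite-order linear controllers, possibly observer-based, with a constant time headway and the multiple-predecessor-following (MPF) topology. The leader's motion is the only excitation. Let $\rho(s)$ be the largest amplification per vehicle at the complex frequency $s$, so that string stability requires $\rho(j\omega)\le\rho(0)$. We show that safety is governed by the same inequality at every growth rate: $\rho(\sigma+j\omega)\le\rho(\sigma)$ for all $\sigma>0$. If this fails, every start from rest, however gentle, makes infinitely many followers reverse. If it holds, one stable filter on the leader's speed command makes all followers safe under all nonnegative commands, with no overshoot and with time to collision above any prescribed threshold. This converse assumes a string stability margin, together with sign and nondegeneracy conditions that are automatic for one predecessor. For one predecessor we also characterize the rational transfer functions whose high powers have nonnegative impulse responses. Both criteria are decidable. Finally, with a filtered leader and suitably driven first followers, a standard MPF controller is safe at every headway above its known string stability bound.

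## I. Introduction

A platoon is a string of automated vehicles that follow a leader at short distances. Its controller is usually certified by two properties. Internal stability makes each follower settle at the leader's speed and the desired gap. String stability keeps a disturbance from growing as it travels along the string [2], [3]. Under the constant time headway spacing (CTHS) policy, standard controllers need a minimum headway for string stability, and the multiple-predecessor-following (MPF) topology lowers that minimum [4], [5].

Jiang, Abolfazli and Charalambous [1] report a further reduction with an observer-based MPF controller. Their simulations also show something that neither certificate detects. For one tuning that passes their string stability test, the seventh follower moves backward when the platoon starts. They attribute this to observer peaking and avoid it with a tuning heuristic. They leave open how string stability is related to the safety of the individual vehicles.

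Existing work approaches safety in three ways.

i) One can require *external positivity*, that is, a nonnegative impulse response from each vehicle to the next [6]. Designing a fixed-structure controller with this property is difficult [4]. To our knowledge, even checking it at arbitrary order is not known to be decidable [7].

ii) One can design a nonlinear controller around a safe invariant set or a funnel [8]–[10]. This does not say whether a given linear MPF controller is safe.

iii) One can bound the peak gain of a long cascade, as in Thomée's theory of difference schemes [11]. Such bounds control the size of the response, but not its sign.

The closest mathematical results concern polynomials. De Angelis [13], Bergweiler and Eremenko [14], and Michelen and Sahasrabudhe [15] characterize polynomials whose high powers have positive or nonnegative coefficients. Their main condition is $|f(z)|<f(|z|)$. Its counterpart for Laplace transforms is the classical ridge property [12]. We take from this literature the ridge inequality and the use of saddle-point estimates [16]. Making a single function positive with a multiplier goes back to Poincaré [17]; see [18] for a control version. An MPF platoon poses a different problem. Its responses are not powers of one function, and one multiplier must serve infinitely many of them.

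The contributions are as follows.

- We give a necessary and sufficient frequency-domain condition for a leader filter to make a linear MPF platoon safe at all lengths (Theorems 1 and 2). Sufficiency uses the margin, sign and nondegeneracy assumptions of Sec. III. The borderline cases of the condition are included.
- For one predecessor, we characterize the platoons in which all sufficiently distant followers are safe without a filter (Theorem 3). Under the strict condition, we also extend the filter to mixed vehicle types with delays (Theorem 4).
- We show that the three-gain controller of [4] can be made safe at every headway above the string stability bound of [4], given a leader filter and suitably driven first followers (Theorem 5).
- We prove that the tuning selected in [1] to remove peaking still causes reversal in long platoons, for every start from rest (Sec. VI).

Sec. II fixes notation and Sec. III states the problem. Sec. IV contains the main results, Sec. V treats the headway, and Sec. VI gives examples. Sec. VII concludes. Proofs are in the appendices.

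## II. Notation

We write $s=\sigma+j\omega$ and $x^-=\max(-x,0)$. Capital letters denote Laplace transforms. Rational functions have real coefficients and are *stable* if their poles satisfy $\mathrm{Re}\,s<0$. A transfer function is *externally positive* if its impulse response is nonnegative. Products of externally positive functions are externally positive. A *lag* is a function $1/(1+Ts)$ with $T>0$.

A function $Y$ is *regular of degree* $\nu\in\{0,1,\dots\}$ if it is holomorphic in a half-plane $\mathrm{Re}\,s>-\lambda$ with $\lambda>0$, is real on the real axis, and satisfies
$$Y(s)=c\,s^{-\nu}\bigl(1+O(1/|s|)\bigr)$$
there as $|s|\to\infty$. The number $c\ne0$ is its leading coefficient. Every nonzero stable proper rational function is regular.

In estimates, $c$ and $C$ are positive constants that may change from line to line. They never depend on the vehicle index or on time.

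## III. Problem formulation

### A. Longitudinal dynamics and spacing

The leader has index $0$ and the followers have indices $n=1,2,\dots$. Follower $n$ obeys
$$\dot p_n=v_n,\qquad \dot v_n=a_n,\qquad \tau\dot a_n+a_n=u_n .$$
Information flows only backward, so a platoon of length $N$ consists of the first $N$ followers of this infinite string.

Let $D$ be the standstill distance, and let $g_n=p_{n-1}-p_n-D$ be the excess gap. The CTHS policy asks for $g_n=hv_n$ in steady state. For $t<0$ all vehicles are at rest, with $g_n=0$ and zero controller states.

### B. Closed loop under the MPF topology

The speed and excess gap of follower $n$ have transforms $G_nV_0$ and $K_nV_0$, where $G_0=1$ and
$$K_n=\frac{G_{n-1}-G_n}{s}. \tag{1}$$
We study closed loops which, after elimination of the controller and observer states, satisfy
$$G_n=\sum_{l=1}^r H_l\,G_{n-l},\qquad n>r. \tag{2}$$
The first $r$ followers may use different controllers. The homogeneous designs of [1], [4], [5] have this form. Define
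$$\chi(s,z)=z^r-\sum_{l=1}^rH_l(s)z^{r-l},\qquad \rho(s)=\max\{|z|:\chi(s,z)=0\}. \tag{3}$$

**Assumption 1 (internal stability).** The $H_l$ are stable, strictly proper and rational, with $H_r\not\equiv0$. The functions $G_1,\dots,G_r$ are stable, proper and rational. For all $n\ge1$, $G_n(0)=1$ and $K_n(0)=h>0$. The sequence $(G_n)_{n\ge1}$ satisfies no shorter recursion with rational coefficients.

**Assumption 2 (string stability with a margin).** There is $c>0$ such that $\rho(j\omega)\le1-c\,\omega^2/(1+\omega^2)$ for all $\omega$.

**Assumption 3 (signs and nondegeneracy).** On $[0,\infty)$, all $H_l$ are nonnegative, and $H_1$, $G_1,\dots,G_r$, $K_1,\dots,K_{r+1}$ are positive. As a polynomial in $z$ over $\mathbb R(s)$, $\chi$ has no repeated factor.

*Remark 1.* Suppose all $H_l$ vanish at a point of $\mathbb C\cup\{\infty\}$ where $H_r$ has a simple zero. Then $\chi$ is irreducible by Eisenstein's criterion, and the last requirements of Assumptions 1 and 3 hold. This covers every controller for which $H_r$ has relative degree one. The sign conditions concern real $s$ only and do not require any impulse response to be nonnegative.

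### C. Control objectives

For a given $T^*>0$, the objectives are the following, for all vehicles and all times:

- $\mathrm O_1$: no reversal, $v_n\ge0$;
- $\mathrm O_2$: no gap below the standstill distance, $g_n\ge0$;
- $\mathrm O_3$: $g_n+T^*\dot g_n\ge0$.

Objective $\mathrm O_3$ says that the time to collision $g_n/(-\dot g_n)$ is at least $T^*$ whenever a gap is closing. This time is measured conservatively, to the distance $D$.

A *safe filter* is a stable strictly proper rational $F$ with $F(0)=1$ such that the leader speed $V_0=FW$ achieves $\mathrm O_1$–$\mathrm O_3$ for every bounded command $w\ge0$. The positivity of $G_n$ and $K_n$ in Assumption 3 is necessary for such a filter to exist.

## IV. String stability and platoon safety

### A. String stability at every rate

We call the platoon *string stable at every rate* if
$$\rho(\sigma+j\omega)\le\rho(\sigma)\qquad\text{for all }\sigma>0,\ \omega\in\mathbb R. \tag{R}$$
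Condition (R) is *strict* if the inequality is strict for $\omega\ne0$.

The reason for this condition is that, far ahead of the main start-up wave, speeds grow locally like $e^{\sigma t}$. If an oscillation with that growth rate is transmitted better than the pure exponential, the oscillation eventually determines the sign of the speed.

**Theorem 1.** Let Assumption 1 hold. Suppose $\rho(s_0)>\rho(\mathrm{Re}\,s_0)$ for some $s_0$ with $\mathrm{Re}\,s_0>0$. Then, for every bounded leader speed that is not almost everywhere zero,
$$\limsup_{n\to\infty}\|v_n^-\|_\infty^{1/n}\ge\rho(s_0),\qquad \limsup_{n\to\infty}\|g_n^-\|_\infty^{1/n}\ge\rho(s_0).$$
In particular, infinitely many followers reverse and infinitely many gaps fall below $D$.

*Proof.* See Appendix A.

### B. One filter for the whole platoon

The main result is that there is no other obstruction.

**Theorem 2.** Let Assumptions 1–3 and condition (R) hold. Then a safe filter exists for every $T^*>0$.

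If (R) is strict, the filter can be taken to be a product of lags. In that case there is also an index $n_0$ such that, with no filter, every follower $n\ge n_0$ has two properties:

- it satisfies $\mathrm O_1$ and $\mathrm O_2$ for every nondecreasing leader speed;
- it satisfies $v_n,g_n\ge-C\bar v e^{-cn}$ for every leader speed with values in $[0,\bar v]$.

**Corollary 1.** Under Assumptions 1–3, the following are equivalent.

1. The platoon is string stable at every rate.
2. For at least one nonzero bounded leader speed, only finitely many followers reverse.
3. For at least one nonzero bounded leader speed, only finitely many gaps fall below $D$.
4. A safe filter exists for every $T^*>0$.

For $r=1$, Assumption 3 can be omitted.

*Proof.* See Appendices B and C for both statements.

*Remark 2.* With a safe filter, $FG_n$ and $FK_n$ are externally positive, with static gains $1$ and $h$. A command in $[0,\bar v]$ therefore gives $0\le v_n\le\bar v$ and $0\le g_n\le h\bar v$, so no follower overshoots. By $\mathrm O_3$, the deceleration rate to avoid a crash, $(\dot g_n^-)^2/(2g_n)$, is at most $h\bar v/(2T^{*2})$. Thus two of the surrogate safety measures used in [1] can be kept within any thresholds at all platoon lengths.

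*Remark 3.* The filter need not restrict the true leader. Let vehicle $0$ be a buffer vehicle that follows the true leader with transfer function $F$. Its gap has the externally positive transfer function $(1-F)/s$. The platoon is then safe under every nonnegative leader speed, including abrupt stops. The cost is one headway $-F'(0)$, independent of $N$.

### C. Safety without a filter

For one predecessor, safety of the distant followers without any filter is characterized by extending the strict form of (R) to the slowest pole.

**Theorem 3.** Let Assumption 1 hold with $r=1$ and $G_n=H^n$. Let $-\lambda_0$ be the largest real part of a pole of $H$. The following are equivalent.

1. $H^n$ is externally positive for some $n\ge1$.
2. $G_n$ and $K_n$ are externally positive for all sufficiently large $n$.
3. For every $\omega\ne0$,
$$|H(\sigma+j\omega)|<H(\sigma)\quad(\sigma>-\lambda_0),\qquad \lim_{\sigma\downarrow-\lambda_0}\frac{|H(\sigma+j\omega)|}{H(\sigma)}<1 .$$

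*Proof.* See Appendix D.

*Remark 4.* Condition (R) and condition 3 of Theorem 3 are first-order statements over the real numbers. By Tarski's theorem [19], they are decidable for algebraic coefficients. For a fixed controller structure, the admissible gains and headways form a semialgebraic set.

### D. Mixed vehicle types and delays

**Theorem 4.** Let $V_n=e^{-\theta_ns}B_nV_{n-1}$, where the pairs $(\theta_n,B_n)$ come from a finite set of types and $\theta_n\ge0$. Suppose each $B$ in the set is regular of positive degree, with $B(0)=1$. Suppose also that $\rho=|B|$ satisfies Assumption 2 and strict (R). Then, for every $T^*>0$, one product of lags is a safe filter for every ordering of the types.

*Proof.* See Appendix E.

The functions $B_n$ need not be rational, so they may contain delays inside the feedback loop.

## V. Time headway required for safety

Condition (R) can often be read from a Bode plot.

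**Lemma 1.** Let $H$ be stable, strictly proper and rational, with $H(0)>0$ and no zeros in $\mathrm{Re}\,s\ge0$. If $|H(j\omega)|$ is nonincreasing for $\omega\ge0$, then $|H(\sigma+j\omega)|<H(\sigma)$ for all $\sigma>0$ and $\omega\neq0$.

We apply this to the three-gain MPF controller
$$u_n=\sum_{l=1}^r\bigl[k_aa_{n-l}+k_v(v_{n-l}-v_n)+k_p(p_{n-l}-p_n-lD-lhv_n)\bigr],\quad n\ge r. \tag{4}$$
Darbha, Konduri and Pagilla [4] derive for it the string stability bound
$$h_{\min}=\frac{4\tau}{(r+1)(1+rk_a)},\qquad 0\le rk_a<1 .$$

**Theorem 5.** Let $r\ge1$, $0\le rk_a<1$ and $h>h_{\min}$. There are gains $k_v,k_p>0$ and stable proper responses $G_1,\dots,G_{r-1}$ such that all followers have headway $h$ and platoon (4) has a safe filter for every $T^*>0$.

*Proof.* See Appendix F for both statements.

*Remark 5.* The first $r-1$ followers in Theorem 5 use feedforward from the leader, whose input they must receive. For $r=1$ there are no such vehicles.

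The gains need not give external positivity. For example, take $r=1$, $k_a=0$ and $2\tau<h<4\tau$. As $k_p\to0$, the impulse response of our design converges locally uniformly to that of $1/(\tau hs^2+hs+1)$, which changes sign.

## VI. Examples

### A. String stability does not imply condition (R)

Let $r=1$ and $H=(1+2s^2)/(1+s)^3$, so that $h=3$. Assumption 2 holds because
$$1-|H(j\omega)|^2=\frac{\omega^2(7-\omega^2+\omega^4)}{(1+\omega^2)^3}.$$
However, $|H(1+2j)|^2=89/512$ exceeds $H(1)^2=72/512$. By Theorem 1, no leader maneuver starts this string without reversal.

### B. The observer-based controller of [1]

The controller of [1] has parameters $b,\alpha>0$ and gains $k_1=\tau b^3$, $k_2=3\tau b^2$, $k_3=3\tau b-1$. Put
$$T=k_1+k_2s+k_3s^2,\qquad \Phi=\tau s^3+s^2+T=\tau(s+b)^3,\qquad \bar\alpha=\alpha/\tau .$$
The displacement $P_n$ and the observer variable $\hat P_n$ satisfy $(\Phi-T)P_n=-T\hat P_n$ and
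$$(\Phi+T)\hat P_n=TP_n-(T-k_1hs)P_{n-1}+\bar\alpha s^2\sum_{l=1}^r\bigl[(P_n-\hat P_n)-(P_{n-l}-\hat P_{n-l})\bigr].$$
Every follower has $P_n-\hat P_n=\Phi P_n/T$. Substitution gives (2) exactly, with
$$H_1=\frac{T(T-k_1hs)+\bar\alpha s^2\Phi}{\Phi(\Phi+r\bar\alpha s^2)},\qquad H_l=\frac{\bar\alpha s^2}{\Phi+r\bar\alpha s^2}\quad(l\ge2).$$
The denominators are Hurwitz and $H_r$ has relative degree one, so Remark 1 applies.

The tuning chosen in [1] to avoid peaking is $\tau=0.5$, $r=3$, $h=0.198$, $\alpha=1.5$, $b=9$. To five decimals, it gives:

| $s$ | $H_1$ | $H_2=H_3$ |
|---|---|---|
| $9$ | $0.48992$ | $0.06667$ |
| $9+9j$ | $0.44707-0.15832j$ | $0.08734+0.01164j$ |

At $s=9$ the $H_l$ are positive, so $\rho(9)$ is the unique positive root of $\chi$. Since $\chi(9,0.715)>0.0007$, we have $\rho(9)<0.715$.

At $s=9+9j$ and $z_0=0.722-0.076j$, we find $|\chi|<0.0014$ and $|\partial_z\chi|>0.83$. A cubic has a root within $3|\chi/\partial_z\chi|<0.0051$ of $z_0$. Since $|z_0|>0.7259$, it follows that $\rho(9+9j)>0.72$.

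Thus (R) fails. This tuning avoids reversal in the seven-follower simulation of [1], but every start from rest causes reversal in a sufficiently long platoon.

## VII. Conclusions and Future Directions

### A. Conclusions

Under Assumptions 1–3, a linear MPF platoon falls into one of two cases. Either every start from rest causes reversal somewhere along the string, or one filter makes every nonnegative command safe at every length. String stability at every exponential rate decides between them.

### B. Future Directions

- Objectives $\mathrm O_1$ and $\mathrm O_2$ are exact constraints. The violations guaranteed by Theorem 1 may be exponentially small in $n$, and a larger standstill distance may absorb them. Their exact rate remains to be found.
- We give no explicit bound on the order or headway of the safe filter.
- Actuator limits, disturbances on the followers, and packet losses are not covered.

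## Appendix A: Proof of Theorem 1

Let $M(s)$ be the companion matrix that maps $(G_n,\dots,G_{n+r-1})^T$ to $(G_{n+1},\dots,G_{n+r})^T$. Its spectral radius is $\rho(s)$. Let $S_n=(G_{n+i+k})_{0\le i,k<r}$, so that $S_n=M^{n-1}S_1$.

A linear relation over $\mathbb R(s)$ among the columns of $S_1$ would give a shorter recursion. Hence $\det S_1\not\equiv0$. By Gelfand's formula,
$$\limsup_n|G_n(s)|^{1/n}\le\rho(s)$$
in $\mathrm{Re}\,s>0$, with equality outside a finite set.

The same holds for $K_n$. Its corresponding matrix is $(I-M)S_1/s$, and $\det(I-M)\to1$ as $s\to\infty$.

The function $V_0$ is holomorphic and not identically zero in $\mathrm{Re}\,s>0$, and $\rho$ is continuous. We can therefore choose $s$ arbitrarily close to $s_0$, outside the finite sets above, with $V_0(s)\ne0$ and $\rho(s)>\rho(\sigma)$. Since $|v_n|=v_n+2v_n^-$,
$$|G_n(s)V_0(s)|\le\int_0^\infty e^{-\sigma t}|v_n|\,dt\le|G_n(\sigma)V_0(\sigma)|+\frac2\sigma\|v_n^-\|_\infty .$$
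The left side has upper exponential rate $\rho(s)$. The first term on the right has rate at most $\rho(\sigma)$. Hence $\limsup_n\|v_n^-\|_\infty^{1/n}\ge\rho(s)$, and we let $s\to s_0$. The proof for $g_n$ uses $K_n$ in place of $G_n$. ∎

## Appendix B: Auxiliary lemmas

Let $X$ be regular of degree at least two, and let $\sigma$ lie in its half-plane of regularity. For any $\ell>0$, its impulse response is
$$x(t)=\frac{\ell e^{\sigma t}}{2\pi}\int_{\mathbb R}X(\sigma+j\ell y)\,e^{j\ell yt}\,dy. \tag{5}$$

**Lemma 2.** Let $C_0\ge1$, $\kappa\in[1/C_0,C_0]$ and $0<\delta\le1/(4C_0^2)$. Suppose that, for $|y|\le\delta$,
$$|\psi(y)+\kappa y^2/2|\le C_0|y|^3,\qquad |q(y)-1|\le C_1|y| .$$
Then
$$\int_{-\delta}^{\delta}q\,e^{n\psi}\,dy=\sqrt{\frac{2\pi}{n\kappa}}+O(1/n),$$
where the constant depends only on $C_0$, $C_1$ and $\delta$.

*Proof.* We have $C_0|y|^3\le\kappa y^2/4$ on $[-\delta,\delta]$. Therefore
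$$|qe^{n\psi}-e^{-n\kappa y^2/2}|\le(C_1|y|+nC_0|y|^3)\,e^{-n\kappa y^2/4}.$$
The right side integrates to $O(1/n)$. The Gaussian tails outside $[-\delta,\delta]$ are exponentially small. ∎

We use Lemma 2 when $X=Ye^{n\Lambda}$ near $\sigma$ and $Y(\sigma)>0$. We then take
$$
\begin{gathered}
t=-n\Lambda'(\sigma),\qquad \kappa=\ell^2\Lambda''(\sigma),\qquad q(y)=\frac{Y(\sigma+j\ell y)}{Y(\sigma)},\\
\psi(y)=\Lambda(\sigma+j\ell y)-\Lambda(\sigma)-j\ell y\Lambda'(\sigma).
\end{gathered}\tag{6}
$$
By (5), $x(t)>0$ for all large $n$ provided the *outer integral* satisfies
$$\int_{|y|>\delta}\frac{|X(\sigma+j\ell y)|}{Y(\sigma)e^{n\Lambda(\sigma)}}\,dy\le(C_0n)^{-1/2}. \tag{7}$$

**Lemma 3 (early times).** Let $\mathcal B$ be a finite set of regular functions with positive degrees and positive leading coefficients. There is $\eta>0$, depending only on $\mathcal B$, with the following property. If $Y$ is regular and positive on $[0,\infty)$, then for all large $m$ every product $YB_1\cdots B_m$ with $B_i\in\mathcal B$ has a positive impulse response on $(0,\eta m]$.

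*Proof.* Let $\nu\ge m$ be the degree of $B_1\cdots B_m$. Up to a positive constant, this product is $e^{\nu\Lambda}$, where $\Lambda=-\log s+\phi$. Moreover, $|\phi(s)|\le C/|s|$ in a right half-plane. Both $C$ and the half-plane depend only on $\mathcal B$.

Put $\delta=1/16$ and fix $\varepsilon_0>0$ with $e^{4\varepsilon_0}<1+\delta^2$. Choose $\sigma_0\ge2$ so that $|\phi|\le\varepsilon_0$ on $\mathrm{Re}\,s\ge\sigma_0/2$. For $\sigma\ge\sigma_0$, Cauchy's estimate gives
$$|\sigma^k\phi^{(k)}(\sigma+j\omega)|\le k!\,2^k\varepsilon_0 .$$
Thus $-\sigma\Lambda'(\sigma)\in[1/2,2]$. As $\sigma$ ranges over $[\sigma_0,\infty)$, the time $t=-\nu\Lambda'(\sigma)$ takes every value in $(0,\nu/(2\sigma_0)]$.

Use (6) with $\ell=\sigma$ and $n=\nu$. The bounds on $\psi$ and $\kappa$ in Lemma 2 hold with $C_0=2$. Regularity and positivity of $Y$ give $|Y(s)|\le CY(\sigma)$ on $\mathrm{Re}\,s\ge\sigma/2$. Hence $q$ is bounded and, by Cauchy's estimate, Lipschitz, uniformly in $\sigma\ge\sigma_0$.

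The outer integral is at most
$$C\int_{|y|>\delta}\Bigl(\frac{e^{4\varepsilon_0}}{1+y^2}\Bigr)^{\nu/2}dy,$$
which is exponentially small in $\nu$. The claim follows with $\eta=1/(2\sigma_0)$. ∎

For the next lemma and Proposition 1, we use the following setting. Each $H_l$ is zero or regular of positive degree, and $\sum_lH_l(0)=1$. The $H_l$ have the signs in Assumption 3, and Assumption 2 and (R) hold. The sequence $X_n$ satisfies
$$X_n=\sum_{l=1}^rH_lX_{n-l}\qquad(n\ge r),$$
where $X_0,\dots,X_{r-1}$ are regular and positive on $[0,\infty)$.

**Lemma 4 (the dominant root).** There is $\varepsilon\in(0,1/4)$ such that the data are regular in $\mathrm{Re}\,s>-3\varepsilon$ and the following hold for $\sigma\ge-2\varepsilon$.

1. The number $z(\sigma)=\rho(\sigma)$ is a simple root of $\chi$, and all other roots have smaller modulus. Also, $A(\sigma)=\lim_nX_n(\sigma)/z(\sigma)^n$ is positive.
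2. The function $\Lambda=\log z$ satisfies $\Lambda''>0$ and $\Lambda'<0$, and $\Lambda'(\sigma)\to0$ as $\sigma\to\infty$.
3. We have $\rho(\sigma+j\omega)\le z(\sigma)$. The inequality is strict if $\sigma\le0$ and $\omega\ne0$.

*Proof.* 1) For $\sigma\ge0$, the equation $\sum_lH_l(\sigma)z^{-l}=1$ has a unique positive root $z$, which is simple. Any root $\zeta$ with $|\zeta|\ge z$ satisfies
$$1=\mathrm{Re}\sum_lH_l\zeta^{-l}\le\sum_lH_lz^{-l}=1 .$$
Since $H_1>0$, equality forces $\zeta=z$. Induction gives $X_n(\sigma)\ge c\,z^n$, so $A(\sigma)>0$. These properties extend to slightly negative $\sigma$ by continuity.

2) We have $z(0)=1$, and Assumption 2 gives $\Lambda''(0)>0$. For $\sigma>0$, expanding (R) at $\omega=0$ gives $\Lambda''\ge0$.

Next, $\Lambda\to-\infty$, whereas $\Lambda\ge\log H_1\ge-C\log\sigma$ for large $\sigma$. Thus the convex analytic function $\Lambda$ is not affine, $\Lambda'<0$, and $\Lambda'\to0$.

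Suppose $\Lambda''(\sigma_*)=0$ for some $\sigma_*>0$. Let $c_k(s-\sigma_*)^k$ be the first nonzero Taylor term with $k\ge2$. Convexity makes $k\ge4$ even and $c_k>0$. Rescaling (R) around $\sigma_*$ gives
$$\mathrm{Re}\,\xi^k\le(\mathrm{Re}\,\xi)^k\qquad\text{for all }\xi\in\mathbb C .$$
This is false at $\xi=e^{2\pi j/k}$. Hence $\Lambda''>0$ on $[0,\infty)$, and also slightly to its left.

3) Only small negative $\sigma$ needs proof. Near the origin,
$$\log\rho(\sigma+j\omega)-\Lambda(\sigma)=-\Lambda''(\sigma)\omega^2/2+O(\omega^4),$$
which is negative for $0<|\omega|\le\delta_0$ if $\delta_0$ is small. For $|\omega|\ge\delta_0$, Assumption 2 keeps $\rho(j\omega)$ below a constant smaller than one. This persists for small $|\sigma|$, because $\rho$ is continuous and tends to zero at infinity. ∎

## Appendix C: Proof of Theorem 2 and Corollary 1

**Proposition 1.** In the setting of Lemma 4, suppose either that (R) is strict, or that the data are rational, $H_r\not\equiv0$ and $\chi$ has no repeated factor. Then there is a stable proper rational $E$, positive on $[-2\varepsilon,\infty)$, with the following properties.

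1. For each $\lambda\in[0,\varepsilon)$, the function $EX_n/(s+\lambda)$ is externally positive for all large $n$.
2. The impulse response $x_n$ of $EX_n$ satisfies $\int x_n^-\,dt\le Ce^{-cn}$ for large $n$.

If (R) is strict, we can take $E=1$. One $E$ can serve finitely many sequences $X_n$.

*Proof.* The function $E$ is chosen in Step 3. The numbers $\eta$, $\sigma_1$, $C_0$, $\delta$ and $\Omega$ below do not depend on it.

*Step 1: early times.* Iterating the recursion writes $EX_n$ as a sum of products
$$EX_kH_{l_1}\cdots H_{l_m},\qquad k<r,\quad m\ge\lfloor n/r\rfloor .$$
Every nonzero $H_l$ has a positive leading coefficient. Apply Lemma 3 to each product. After decreasing $\eta$, we obtain $x_n(t)>0$ on $(0,\eta n]$ for all large $n$.

*Step 2: intermediate times.* Put $\bar h=-\Lambda'(-\varepsilon)$. Choose $\sigma_1>0$ with $-\Lambda'(\sigma_1)\le\eta$, and let $J=[-\varepsilon,\sigma_1]$. Every $t\in[\eta n,\bar hn]$ equals $-n\Lambda'(\sigma)$ for some $\sigma\in J$.

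By Lemma 4 and compactness, $z$ and $A$ extend holomorphically to a neighborhood of $J$. For some $\delta>0$ and $\vartheta<1$, spectral projection of the companion matrix gives
$$X_n(s)=A(s)z(s)^n+O\bigl(\vartheta^nz(\sigma)^n\bigr),\qquad \sigma\in J,\ |\omega|\le\delta .$$
Decrease $\delta$ so that Lemma 2 applies to (6) with $\ell=1$ and $Y=EA$, uniformly on $J$. The remainder above is exponentially small relative to the main term. So $x_n>0$ on $[\eta n,\bar hn]$ for large $n$, once (7) is proved for $X=EX_n$.

*Step 3: the outer integral.* For large $|\omega|$ we have $\sum_l|H_l(s)|\le C/|\omega|$. Induction then gives $|X_n(s)|\le C(C/|\omega|)^{\lfloor n/r\rfloor}$. Hence, for a sufficiently large fixed $\Omega$, the range $|\omega|\ge\Omega$ contributes an exponentially small amount to (7).

It remains to treat the compact set
$$\mathcal K=\{\sigma+j\omega:\ \sigma\in J,\ \delta\le|\omega|\le\Omega\}.$$
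If (R) is strict, then $\rho(s)<\vartheta_1z(\sigma)$ on $\mathcal K$ for some $\vartheta_1<1$. Cauchy's formula for the powers of the companion matrix gives $|X_n(s)|\le C\vartheta_1^nz(\sigma)^n$. Thus (7) holds with $E=1$.

Now consider the rational case, where equality in (R) may occur, even along curves. Outside a finite set, $\chi$ has $r$ distinct nonzero roots $\zeta(s)$, and
$$X_n=\sum_\zeta A_\zeta\,\zeta^n$$
with algebraic functions $A_\zeta$. For each root, put $L=\log\zeta$ locally. The algebraic function $L''$ is not identically zero. Otherwise an exponential $c_1e^{c_2s}$ would be a root for all $s$, whereas all roots tend to zero as $|s|\to\infty$ in every direction.

Let $Z$ be the finite set of nonreal points where the data have a pole, two roots meet, a root vanishes, or some $L''$ vanishes. For $s_1\in\mathcal K\setminus Z$, put
$$d=\min\{\mathrm{dist}(s_1,Z),\delta,\varepsilon\}.$$
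Puiseux expansions give an integer $k\ge1$ such that, on the disc $|s-s_1|\le d/2$,
$$|A_\zeta|,\ |L'|,\ |L''|,\ |L''|^{-1}\le Cd^{-k},\qquad |L'''/L''|\le C/d .$$
For a small fixed $c_0>0$, it follows that $|L''(s)-L''(s_1)|\le|L''(s_1)|/2$ on the disc of radius $2c_0d$. On that disc,
$$|L'(s)-L'(s')|\ge c\,d^k|s-s'|. \tag{8}$$

Define $f(s)=\Lambda(\mathrm{Re}\,s)-\mathrm{Re}\,L(s)$. By Lemma 4, $f\ge0$ on the disc. Its gradient and Hessian are $O(d^{-k})$, and
$$|\nabla f(s)|=|L'(s)-\Lambda'(\mathrm{Re}\,s)| .$$
Take $R=Cd^{-k-1}$ with $C$ large. From any point within $c_0d$ of $s_1$, the step $-\nabla f/R$ stays in the disc. Taylor's formula and $f\ge0$ then give
$$|\nabla f|^2\le2Rf. \tag{9}$$

Let $I$ be the vertical segment centered at $s_1$ with half-length $c_0d$. Let $s_*$ minimize $f$ on $I$. Since $\mathrm{Re}\,s$ is constant on $I$, (8) and (9) give
$$c\,d^k|s-s_*|\le|\nabla f(s)|+|\nabla f(s_*)|\le2\sqrt{2Rf(s)} .$$
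Thus $f(s)\ge c\,d^{3k+1}|s-s_*|^2$ on $I$. Because $|\zeta|^n=z(\sigma)^ne^{-nf}$, integration and summation over the roots yield
$$\int_I|X_n|\,d\omega\le Cd^{-3k}n^{-1/2}z(\sigma)^n .$$

Let
$$Q(s)=\prod_{\xi\in Z}\bigl[(s-\xi)(s-\bar\xi)\bigr]^{3k+1}.$$
This polynomial is positive on $\mathbb R$, and $|Q|\le Cd^{3k+1}$ on $I$. Each vertical section of $\mathcal K\setminus Z$ can be covered by such segments, using a bounded number for each dyadic size of $d$. Summing the geometric series gives
$$\int_{\delta\le|\omega|\le\Omega}|QX_n|\,d\omega\le Cn^{-1/2}z(\sigma)^n,\qquad\sigma\in J .$$

Finally, take $E=Q/(1+s)^m$ with $m\ge\deg Q$. On $\mathcal K$ we have $(1+\sigma)/|1+s|\le\vartheta_2<1$. The contribution of $\mathcal K$ to (7) is therefore at most $C\vartheta_2^mn^{-1/2}$, with $C$ independent of $m$. A sufficiently large fixed $m$ proves (7). For finitely many sequences, choose $k$ and $m$ large enough for all of them.

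*Step 4: late times.* We now know that $x_n>0$ on $(0,\bar hn]$ for large $n$. The estimates above, used in (5) at $\sigma=-\varepsilon$, also give
$$|x_n(t)|\le Ce^{n\Lambda(-\varepsilon)-\varepsilon t}.$$
For $0\le\lambda<\varepsilon$, strict convexity of $\Lambda$ then yields
$$\int_{\bar hn}^\infty e^{\lambda t}|x_n|\,dt\le Ce^{n[\Lambda(-\varepsilon)+(\varepsilon-\lambda)\Lambda'(-\varepsilon)]}\le Ce^{n[\Lambda(-\lambda)-c]}. \tag{10}$$
Taking $\lambda=0$ proves claim 2.

On the other hand,
$$\int_0^\infty e^{\lambda t}x_n\,dt=E(-\lambda)X_n(-\lambda)\ge c\,e^{n\Lambda(-\lambda)}$$
for large $n$. Comparing with (10) shows that $\int_0^te^{\lambda t'}x_n(t')\,dt'>0$ for every $t>0$. This integral, multiplied by $e^{-\lambda t}$, is the impulse response of $EX_n/(s+\lambda)$. Claim 1 follows. ∎

*Proof of Theorem 2.* Apply Proposition 1 to $X_n=G_{n+1}$ and to $X_n=K_{n+2}$, with common $\varepsilon$ and $E$. Put $F_1=E/(s+\varepsilon/2)$. Then $F_1G_n$ and $F_1K_n$ are externally positive for all $n$ beyond some index.

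Let $Y$ be one of the finitely many remaining functions, including $F_1G_0$. It is positive on $[0,\infty)$, by Assumption 3 and the recursion. Apply Proposition 1 again, now with $r=1$, $H_1=1/(1+s)$ and $X_0=Y$. Here (R) is strict, so some product of lags makes $Y$ externally positive.

Multiply $F_1$ by all these products and normalize the static gain to one. The resulting $F_2$ makes every $F_2G_n$ and $F_2K_n$ externally positive. Set
$$F=\frac{F_2}{1+T^*s}.$$
Then $FG_n$, $FK_n$ and $(1+T^*s)FK_n$ are externally positive for all $n$. These three properties give $\mathrm O_1$–$\mathrm O_3$.

If (R) is strict, then $E=1$, so $F$ is a product of lags. Claim 1 with $\lambda=0$ says that $G_n$ and $K_n$ have nonnegative step responses for large $n$. A nondecreasing leader speed is a nonnegative superposition of steps, which gives the first unfiltered statement. Claim 2 gives the second. ∎

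*Proof of Corollary 1.* Theorem 2 gives $1\Rightarrow4$. A step command gives $4\Rightarrow2$ and $4\Rightarrow3$. Theorem 1 gives $2\Rightarrow1$ and $3\Rightarrow1$ without Assumption 3.

For the last sentence of the corollary, "$r=1$" means the homogeneous predecessor-following platoon, in which the first follower also uses the common controller, so that $G_n=H_1^n$. (A different first follower must still satisfy the sign conditions on $G_1$ and $K_1$.) Condition (R) excludes zeros of $H_1$ on $(0,\infty)$, so $H_1>0$ there. Assumption 2 and the maximum principle give $H_1(\sigma)<1$ for $\sigma>0$. Together with $K_1(0)=h>0$, this proves Assumption 3. ∎

## Appendix D: Proof of Theorem 3

The implication $2\Rightarrow1$ is immediate. Let $k$ be the largest order of a pole on $\mathrm{Re}\,s=-\lambda_0$, and put
$$c_\omega=\lim_{s\to-\lambda_0+j\omega}(s+\lambda_0-j\omega)^kH(s).$$
Only finitely many $c_\omega$ are nonzero.

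$1\Rightarrow3$. Let $x\ge0$ be the impulse response of $H^n$. The triangle inequality in its Laplace integral is strict for $\omega\ne0$. Hence $|H(s)|^n<H(\sigma)^n$ for $\sigma>-\lambda_0$. Thus $H$ has no real zero there and is positive, which proves the first inequality.

As $t\to\infty$,
$$x(t)=\frac{t^{nk-1}e^{-\lambda_0t}}{(nk-1)!}\bigl(P(t)+o(1)\bigr),\qquad P(t)=\sum_\omega c_\omega^ne^{j\omega t}.$$
Since $P$ is almost periodic, $P\ge0$. For $\omega\ne0$, the function $P(t)(1-\cos(\omega t+\beta))$ is a nonzero, nonnegative trigonometric polynomial, so its mean is positive. For a suitable $\beta$ that mean is $c_0^n-|c_\omega|^n$. Hence $|c_\omega|<c_0$, which is the second inequality.

$3\Rightarrow2$. Condition 3 gives $c_0>0$ and $|c_\omega|<c_0$ for $\omega\neq0$. The argument of Lemma 4, part 2, applies to $\Lambda=\log H$ on $(-\lambda_0,\infty)$. So $\Lambda''>0$, and $-\Lambda'$ decreases from $\infty$ to $0$. In particular, $K_1=(1-H)/s$ is positive on this interval.

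We show that $YH^n$ is externally positive for large $n$, where $Y\in\{1,K_1\}$. Lemma 3 covers $t\le\eta n$. All other times have the form $-n\Lambda'(\sigma)$ with $\sigma\in(-\lambda_0,\sigma_1]$, for a fixed $\sigma_1$.

Use (6) with $\ell=\sigma+\lambda_0$. The function $(s+\lambda_0)^kH(s)$ is holomorphic near $[-\lambda_0,\sigma_1]$ and positive on it. Hence $\kappa=\ell^2\Lambda''$ extends to a positive continuous function on this closed interval. The cubic bound on $\psi$ also holds uniformly for a small $\delta$. The function $K_1$ has the same poles and pole orders as $H$, so $q$ is uniformly bounded and Lipschitz.

It remains to prove (7). Put $R(y)=|H(\sigma+j\ell y)|/H(\sigma)$. Partial fractions and $H(\sigma)\ge c\ell^{-k}$ give
$$R(y)\le C\sum_{\text{poles }\xi}\frac{\ell}{|\sigma+j\ell y-\xi|}.$$
Consequently $\int R^2\,dy\le C$, uniformly in $\sigma$.

We claim that $R\le\vartheta<1$ for $|y|\ge\delta$, also uniformly. Take any sequence of pairs $(\sigma,y)$ with $|y|\ge\delta$. Pass to a subsequence on which $\sigma\to\sigma_*$ and $\ell y\to\omega_*\in[-\infty,\infty]$.

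- If $|\omega_*|=\infty$, then $R\to0$.
- If $\omega_*$ is finite and $\sigma_*>-\lambda_0$, then $\omega_*\ne0$ and the limit is below one.
- If $\sigma_*=-\lambda_0$ and $0<|\omega_*|<\infty$, then $\limsup R\le|c_{\omega_*}|/c_0<1$.
- If $\sigma_*=-\lambda_0$ and $\omega_*=0$, then $\limsup R\le(1+\delta^2)^{-k/2}<1$.

This proves the claim. The outer integral is at most $C\vartheta^{n-2}$, so (7) holds for large $n$. ∎

## Appendix E: Proof of Theorem 4

Pure delays preserve external positivity. Apart from such delays, every speed or gap transfer function has the form $YB_1\cdots B_n$. Here $Y=1$ or $Y=(1-e^{-\theta s}B)/s$ for one of the types.

Strict (R) and $B(0)=1$ make each $B$ positive on $[0,\infty)$. Lemma 4 therefore applies to each type with $r=1$ and gives $B'<0$. Hence each of the finitely many $Y$ is regular and positive on $[0,\infty)$.

Choose one $\varepsilon$ for all types and put
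$$\Lambda=\frac1n\sum_{i=1}^n\log B_i .$$
This is a convex combination of finitely many fixed functions. The bounds on its derivatives, its strict convexity on compact intervals, and the convergence $\Lambda'\to0$ are therefore uniform over all products. So is the strict inequality on $\mathcal K$, which holds factor by factor. Lemma 3 already allows mixed products.

Steps 1–4 of Proposition 1 thus apply with $E=1$, $A=Y$ and common constants. They show that $YB_1\cdots B_n/(s+\varepsilon/2)$ is externally positive for every product with $n\ge n_0$. Only finitely many shorter products exist. We handle them, and objective $\mathrm O_3$, by adding lags as in the proof of Theorem 2. ∎

## Appendix F: Proof of Lemma 1 and Theorem 5

*Proof of Lemma 1.* Let $\mu(\xi)=\log|H(j\xi)|$, and let $P_\sigma(\xi)=\sigma/[\pi(\sigma^2+\xi^2)]$ be the Poisson kernel. The function $\log|H|$ is harmonic in the right half-plane, continuous on its closure, and of logarithmic growth. It therefore equals the Poisson integral of $\mu$. For $\omega>0$,
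$$\partial_\omega\log|H(\sigma+j\omega)|=\int_0^\infty\mu'(\xi)\bigl[P_\sigma(\omega-\xi)-P_\sigma(\omega+\xi)\bigr]d\xi .$$
The bracket is positive, while $\mu'\le0$ and $\mu'\not\equiv0$. The derivative is negative, and the claim follows by symmetry in $\omega$. ∎

*Proof of Theorem 5.* Put $\tilde h=(r+1)h/2$ and $(\tilde k_a,\tilde k_v,\tilde k_p)=r(k_a,k_v,k_p)$. Controller (4) has $H_l=\Gamma/r$ for every $l$, where
$$\Gamma=\frac{\tilde k_as^2+\tilde k_vs+\tilde k_p}{\tau s^3+s^2+(\tilde k_v+\tilde h\tilde k_p)s+\tilde k_p}.$$
Choose $\tilde k_v=(1-\tilde k_a)/\tilde h$. For small $\tilde k_p>0$, $\Gamma$ is stable and has no zeros in $\mathrm{Re}\,s\ge0$.

With $x=\omega^2$, direct expansion gives
$$|\Gamma(j\omega)|^{-2}=1+\frac{\alpha_1x+\alpha_2x^2+\alpha_3x^3}{\beta_0+\beta_1x+\beta_2x^2},$$
where
$$\alpha_1=\tilde h^2\tilde k_p^2,\qquad \alpha_2=1-\tilde k_a^2-2\tau(\tilde k_v+\tilde h\tilde k_p),\qquad \alpha_3=\tau^2,$$
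$$\beta_0=\tilde k_p^2,\qquad \beta_1=\tilde k_v^2-2\tilde k_a\tilde k_p,\qquad \beta_2=\tilde k_a^2 .$$
As $\tilde k_p\to0$, $\beta_1$ has a positive limit, and
$$\alpha_2\to(1-\tilde k_a)(1+\tilde k_a-2\tau/\tilde h).$$
This limit is positive because $h>h_{\min}$.

The derivative of the fraction has numerator $\sum_{i,k}(i-k)\alpha_i\beta_kx^{i+k-1}$. Its only negative term is $-\alpha_1\beta_2x^2$. For small $\tilde k_p$ this is outweighed by $\alpha_2\beta_1x^2$. So $|\Gamma(j\omega)|$ is decreasing, and Lemma 1 applies.

Every nonzero root $\zeta$ of $\chi(s,\cdot)$ satisfies
$$1\le\frac{|\Gamma(s)|}{r}\sum_{l=1}^r|\zeta|^{-l}.$$
Together with Lemma 1, this gives strict (R). It also gives $\rho(j\omega)^r\le|\Gamma(j\omega)|$. Since $\alpha_1>0$, Assumption 2 follows.

For the first followers, define
$$\phi=\frac{1-\Gamma}{r-(r-1)\Gamma/2},\qquad G_n=1-n\phi\quad(1\le n<r).$$
The function $\phi$ is stable and proper because $|\Gamma|\le1$ in the right half-plane. It is positive on $(0,\infty)$, with $\phi(0)=0$ and $\phi'(0)=h$. Controller (4) then gives
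$$G_r=\Gamma\Bigl(1-\frac{r-1}{2}\phi\Bigr)=1-r\phi=\frac{(r+1)\Gamma/2}{r-(r-1)\Gamma/2}.$$
Hence $G_n\ge G_r>0$ and $K_n=\phi/s>0$ on $[0,\infty)$ for $1\le n\le r$. The recursion gives $K_{r+1}>0$ and $K_n(0)=h$ for all $n$.

Finally, $\Gamma$ has a simple zero at infinity if $k_a>0$, and at $-k_p/k_v$ if $k_a=0$. By Remark 1, $\chi$ is irreducible. Assumptions 1–3 hold, and Theorem 2 completes the proof. ∎
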